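# Formulation-independent lower bounds for M-type subdifferential estimates of two-level value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting subdifferential of the two-level value function of an optimistic bilevel program is commonly estimated by a set built from M-type multipliers. This set depends on the program that represents the function, so one may hope to make it exact by reformulation. We show that this can be impossible, even for piecewise linear functions generated by strongly convex quadratic lower-level problems. For every $k$ we construct such a function of $3k+2$ variables for which the estimates from any $k$ formulations with $C^1$ data and calm complementarity constraints share a point outside the subdifferential. With $(k+1)(k+4)/2$ variables, the error is at least an absolute constant times the Lipschitz modulus. We also give a function of two variables whose subdifferential consists of three segments, while the estimate has interior points for every bilevel formulation that has a convex $C^2$ lower level and satisfies the M-type hypotheses of Dempe, Mordukhovich and Zemkoho. Both results yield spurious M-stationary points under linear perturbations of the leader's cost.

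**Keywords.** Bilevel programming, Two-level value function, Limiting subdifferential, M-stationarity, Complementarity constraints, Borsuk–Ulam theorem

**AMS subject classifications.** 90C31, 90C33, 49J52, 55M20

## 1. Introduction

This paper concerns the optimistic bilevel program in its original form

$$(\mathrm P_o)\qquad \min\{\varphi_o(x)\mid x\in X\},\qquad \varphi_o(x):=\min_y\{F(x,y)\mid y\in S(x)\},$$

where $X\subset\mathbb R^n$ and $S(x)\subset\mathbb R^m$ is the solution set of the lower-level problem

$$\min_y\{f(x,y)\mid g(x,y)\le 0\}.\tag{1.1}$$

Dempe, Mordukhovich and Zemkoho [8] named $\varphi_o$ the *two-level value function*. They derived optimality conditions for $(\mathrm P_o)$ from inclusions

$$\partial\varphi_o(\bar x)\subset\mathcal M,\tag{1.2}$$

where $\partial$ is the limiting subdifferential. To obtain $\mathcal M$, one replaces a convex problem (1.1) by its Karush–Kuhn–Tucker (KKT) system and collects the M-type multipliers of the resulting mathematical program with complementarity constraints (MPCC).

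Estimates of this kind go back to Lucet and Ye [13]. Since [8], the two-level approach has been extended to nonsmooth data [9]. Multiplier sets for value functions have been reduced by sequential sign conditions [10] and by directional calculus [2, 4]. Stationarity and qualification conditions for different descriptions of one problem are compared in [1, 5]. Tian and So [16] study the exactness of the subdifferential sum rule for a given representation of a piecewise affine function.

The left-hand side of (1.2) depends only on the function $\varphi_o$, whereas the right-hand side depends on the program. For example, let the follower project $(x,x)$ onto $\mathbb R^2_+$ and let $F=y_1-y_2$. Then $\varphi_o\equiv0$, but $\mathcal M=[-1,1]$ at the origin. This error disappears once the redundant variables are deleted. A limit of the method itself must survive every such change, which leads to our question: *can (1.2) always be made exact by choosing a better program, or by intersecting the estimates from a few programs?* We know of no published lower bound that holds for all formulations of a given function. We prove two.

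The first concerns the *distance* between the two sides of (1.2). For every $k$ there is a piecewise linear function of $3k+2$ variables such that the sets $\mathcal M$ of any $k$ formulations share a point outside the subdifferential (Theorem 3.3). A formulation may be any MPCC with $C^1$ data, taken at an optimal solution where its constraints are calm. Its size is unrestricted and its solutions need not be unique. With quadratically many variables, the error is at least a fixed fraction of the Lipschitz modulus, independently of $k$.

The second concerns *dimension*. For

$$\psi_*(x):=2\,\mathrm{med}\{0,x_1,x_2\}-\min\{0,x_1,x_2\},\tag{1.3}$$

where med denotes the median, the set $\partial\psi_*(0)$ is a union of three segments. Yet $\mathcal M$ has interior points for every bilevel formulation of $\psi_*$ with a convex $C^2$ lower level that satisfies all hypotheses of [8, Theorem 5.2] (Theorem 4.3).

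The first proof combines the Brouwer degree with the Borsuk–Ulam theorem. Counting local solutions by the genus of a covering is a classical idea; see Smale [15]. Harder [11] earlier obtained M-type multipliers with additional sign restrictions by a topological argument. The second proof uses an induction in the spirit of principal pivoting for P-matrices [6].

Section 2 recalls the estimates and defines the admissible formulations. Sections 3 and 4 prove the two lower bounds. Section 5 draws the consequences for stationarity in $(\mathrm P_o)$.

## 2. Background material

Norms without subscript are Euclidean, and $\mathbb S^k$ is the unit sphere of $\mathbb R^{k+1}$. For a continuous function $\psi$, the *regular subdifferential* $\widehat\partial\psi(x)$ consists of all $\xi$ with $\psi(x+h)\ge\psi(x)+\langle\xi,h\rangle+o(\|h\|)$. The *limiting subdifferential* $\partial\psi(x)$ consists of the limits of regular subgradients at points converging to $x$.

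We call $\psi$ *piecewise linear* if it is a difference of two maxima of finitely many linear forms. This class is closed under linear combinations and under finite maxima and minima. Its members are Lipschitz continuous, directionally differentiable and positively homogeneous. Homogeneity gives

$$\partial\psi(x)\subset\partial\psi(0)\quad\text{for all }x.\tag{2.1}$$

Two planar cones are used throughout:

$$\mathcal C:=\{(s,t)\in\mathbb R^2_+\mid st=0\},\qquad \mathcal K:=\mathbb R^2_+\cup(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R).$$

We write a parametric MPCC and its value function as

$$\mu(x):=\min_y\{F(x,y)\mid\Theta(x,y)\in D\},\tag{2.2}$$

where $F$ and $\Theta$ are $C^1$ and $D$ is a finite product of copies of $\mathbb R_-$, $\{0\}$ and $\mathcal C$.

Fix a feasible point $\bar z=(\bar x,\bar y)$ and put $c:=\nabla F(\bar z)$ and $B:=\nabla\Theta(\bar z)$. Near $\Theta(\bar z)$ the set $D$ agrees with $\Theta(\bar z)+T$, where $T$ is a product of factors $\mathbb R$, $\mathbb R_-$, $\{0\}$ and $\mathcal C$. The limiting normal cone $N$ to $D$ at $\Theta(\bar z)$ has the respective factors $\{0\}$, $\mathbb R_+$, $\mathbb R$ and $-\mathcal K$. The *M-type estimate* is

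$$\mathcal M:=\{v\in\mathbb R^n\mid (v,0)\in c+B^\top N\}.\tag{2.3}$$

The constraints are *calm* at $\bar z$ if, for some $\kappa>0$,

$$d(z,\Theta^{-1}(D))\le\kappa\,d(\Theta(z),D)\quad\text{for all }z\text{ near }\bar z.\tag{2.4}$$

This holds for affine $\Theta$, and it is weaker than the condition $(A^1_1)$ of [8]; see [8, Remark 3.3].

For bilevel programs we always assume that $F$ is $C^1$, and that $f,g_1,\dots,g_p$ are $C^2$ and convex in $y$. With $\mathcal L:=\nabla_yf+\nabla_yg^\top u$, the KKT system of (1.1) reads

$$\mathcal L(x,y,u)=0,\qquad (u_i,-g_i(x,y))\in\mathcal C\quad(i=1,\dots,p).\tag{2.5}$$

A solution $(\bar y,\bar u)$ at $\bar x$ is an *optimal KKT pair* if $F(\bar x,\bar y)=\varphi_o(\bar x)$. At such a pair, let $\eta$, $\theta$ and $\nu$ be the sets of indices with $g_i<0$, with $g_i=\bar u_i=0$, and with $\bar u_i>0$, respectively.

Evaluating all derivatives at $(\bar x,\bar y,\bar u)$, let $\Lambda_0$ be the set of $\lambda=(\beta,\gamma)\in\mathbb R^p\times\mathbb R^m$ satisfying

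$$\nabla_yF+\nabla_yg^\top\beta+\nabla_y\mathcal L^\top\gamma=0,\qquad\beta_\eta=0,\qquad\zeta_\nu=0,\tag{2.6}$$

where $\zeta:=\nabla_yg\,\gamma$. Put

$$\Lambda:=\{\lambda\in\Lambda_0\mid(\beta_i,\zeta_i)\in\mathcal K\ \text{ for all } i\in\theta\},\qquad \pi(\lambda):=\nabla_xF+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma.$$

For the constraints (2.5), the estimate (2.3) becomes $\mathcal M=\pi(\Lambda)$. The qualification conditions (5.4) and (5.6) of [8], taken together, are equivalent to the following one.

**(A)** The system (2.6) with $\nabla_yF$ replaced by $0$ has no nonzero solution with $(\beta_i,\zeta_i)\in\mathcal K$ for all $i\in\theta$.

The next theorem collects what we need from [8, Theorems 3.1, 3.2 and 5.2, Remark 3.3].

**THEOREM 2.1 (known upper estimates).**

(i) *If the constraints of (2.2) are calm at $\bar z$ and its optimal solution map is inner semicontinuous there, then $\partial\mu(\bar x)\subset\mathcal M$.*

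(ii) *Under* (A), *the constraints (2.5) are calm at $(\bar x,\bar y,\bar u)$. Moreover, for $x$ near $\bar x$ they have a solution within distance $O(\|x-\bar x\|)$ of $(\bar y,\bar u)$.*

(iii) *Assume* (A). *Suppose also that the Mangasarian–Fromovitz condition holds at all lower-level solutions, and that the map of optimal KKT pairs is inner semicontinuous at $(\bar x,\bar y,\bar u)$. Then $\partial\varphi_o(\bar x)\subset\pi(\Lambda)$.*

**DEFINITION 2.2 (formulations).** Let $\psi$ be piecewise linear.

(i) A *calm formulation* of $\psi$ is a program (2.2) with a feasible point $\bar z=(0,\bar y)$ such that (2.4) holds, $F(\bar z)=0$, and $F(x,y)\ge\psi(x)$ for all feasible $(x,y)$ near $\bar z$.

(ii) A *regular bilevel formulation* of $\psi$ is a bilevel program with $\varphi_o=\psi$ near $\bar x=0$, together with an optimal KKT pair satisfying the hypotheses of Theorem 2.1(iii).

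Part (i) includes every MPCC with $\mu=\psi$ near the origin, taken at any optimal solution for $x=0$ where its constraints are calm. In particular, it includes the KKT form of every regular bilevel formulation.

Both classes are nonempty. To show this we use the classical formula for isotonic regression [3]; related realization results appear in [12].

**PROPOSITION 2.3 (existence of formulations).** *Every piecewise linear function has a regular bilevel formulation with $F$ and $g$ linear and $f(x,y)=\frac12\|y-Cx\|^2$ for some matrix $C$.*

*Proof.* Write $\psi=\psi_1-\psi_2$, where $\psi_1(x)=\max_{1\le j\le s}\langle a_j,x\rangle$ and $\psi_2$ has the same form. Put $a_0:=0$ and $c_j(x):=j\langle a_j,x\rangle-(j-1)\langle a_{j-1},x\rangle$. Consider

$$\min_y\Big\{\tfrac12\sum_{j=1}^s(y_j-c_j(x))^2\ \Big|\ y_1\ge\dots\ge y_s\Big\}.$$

With $u_s:=0$, the sum of the first $j$ stationarity equations gives

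$$0\le u_j=y_1+\dots+y_j-j\langle a_j,x\rangle.$$

Hence $y_1\ge\langle a_j,x\rangle$ for all $j$. The largest $j$ with $y_j=y_1$ has $u_j=0$, so $y_1=\psi_1(x)$.

Treat $\psi_2$ in the same way with new variables $y'$, add the two lower-level objectives, and put $F:=y_1-y_1'$. The constraint gradients are linearly independent, and the KKT pair is unique and continuous in $x$. A solution of the system in (A) satisfies $\|\gamma\|^2+\sum_{i\in\theta}\beta_i\zeta_i=0$ with nonnegative summands. Thus $\gamma=0$, and then $\beta=0$. $\square$

## 3. Lower bounds for MPCC value functions

We construct a function and a family of vectors $v(w)$, $w\in\mathbb S^k$, that stays away from its subdifferential. We then show that every M-type estimate contains the $v(w)$ indexed by the zeros of some continuous odd function.

### 3.1. The test functions

Fix $k\ge1$ and a continuous map $e:\mathbb S^k\to\mathbb S^{q-1}$ such that $e(w)=e(w')$ if and only if $w'=\pm w$. By compactness,

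$$\omega:=\min\Big\{1-\langle e(w),e(w')\rangle\ \Big|\ \|w-w'\|\ge\tfrac18,\ \|w+w'\|\ge\tfrac18\Big\}\in(0,2].$$

Put $\varepsilon:=\omega/(160\sqrt q)$. Choose a finite set $W=-W\subset\mathbb S^k$ such that every $w\in\mathbb S^k$ admits $w'\in W$ with

$$\|w'-w\|\le\tfrac14,\qquad\|e(w')-e(w)\|_\infty\le\varepsilon.\tag{3.1}$$

Then $\sigma(b):=\max_{w'\in W}\langle w',b\rangle$ is 1-Lipschitz and satisfies $\sigma(b)\ge\frac34\|b\|$.

Let $n\ge q+k+1$, and write $x=(a,b,x')\in\mathbb R^n$ with $a\in\mathbb R^q$ and $b\in\mathbb R^{k+1}$. The block $x'$ may be absent. Define

$$\psi(x):=\max_{w'\in W}\big\{\langle e(w'),a\rangle-2|\langle w',b\rangle|\big\}+\sigma(b)+\varepsilon\|a\|_1,\qquad v(w):=(e(w),0,0).\tag{3.2}$$

The function $\psi$ is piecewise linear. It is 2-Lipschitz in $a$ and 3-Lipschitz in $b$, hence 4-Lipschitz.

**LEMMA 3.1 (properties of the test functions).** *For all $w\in\mathbb S^k$ and $x\in\mathbb R^n$ we have*

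$$\psi(x)-\langle v(w),x\rangle\ge-2|\langle w,b\rangle|,\tag{3.3}$$

$$d\big(v(w),\partial\psi(x)\big)\ge\omega/20.\tag{3.4}$$

*Proof.* Taking $w'$ from (3.1) in the maximum in (3.2) gives

$$\psi(x)\ge\langle e(w),a\rangle-2|\langle w,b\rangle|-\tfrac12\|b\|+\tfrac34\|b\|,$$

which proves (3.3).

For (3.4) we find a descent direction of $\psi-\langle v(w),\cdot\rangle$ at every $x$. Since $v(-w)=v(w)$, we may assume $\langle w,b\rangle\ge0$. Put

$$\chi_{w'}(b):=\sigma(b)-2|\langle w',b\rangle|,\qquad r:=\begin{cases}w&\text{if }\langle w,b\rangle\ge\|b\|/8,\\-b/\|b\|&\text{otherwise.}\end{cases}$$

We claim that

$$\chi_{w'}'(b;r)\le-\tfrac14\quad\text{whenever }\ \min\{\|w'-w\|,\|w'+w\|\}<\tfrac18.\tag{3.5}$$

As $\chi_{-w'}=\chi_{w'}$, it suffices to consider $\|w'-w\|<\frac18$. In the first case of the definition of $r$, we have $\langle w',b\rangle\ge0$ and $\langle w',w\rangle\ge\frac78$. Hence $\chi'_{w'}(b;r)\le1-\frac74$. In the second case, $|\langle w',b\rangle|\le\|b\|/4$, and homogeneity gives

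$$\chi'_{w'}(b;r)=-\chi_{w'}(b)/\|b\|\le-\tfrac34+\tfrac12.$$

This proves (3.5). All remaining $w'$ satisfy $\langle e(w'),e(w)\rangle\le1-\omega$ and $\chi'_{w'}(b;r)\le3$.

For $h:=(e(w),\frac\omega4r,0)$ we therefore obtain

$$\begin{aligned}\psi'(x;h)-\langle v(w),h\rangle&\le\max_{w'\in W}\Big\{\langle e(w'),e(w)\rangle-1+\tfrac\omega4\chi'_{w'}(b;r)\Big\}+\varepsilon\sqrt q\\&\le-\frac\omega{16}+\frac\omega{160}=-\frac{9\omega}{160}.\end{aligned}$$

Every $\xi\in\widehat\partial\psi(x)$ satisfies $\langle\xi,h\rangle\le\psi'(x;h)$, and $\|h\|\le\sqrt5/2<\frac98$. Thus $\|\xi-v(w)\|\ge\omega/20$. This holds at every $x$, so it passes to limiting subgradients. $\square$

### 3.2. Lower bounds via M-type multipliers

By (3.3), the directions along which $\psi-\langle v(w),\cdot\rangle$ is negative fall into two classes, according to the sign of $\langle w,b\rangle$. Replacing $w$ by $-w$ exchanges the classes and leaves $v(w)$ unchanged. The next proof shows that a formulation which excludes $v(w)$ must single out one class, in a locally constant way.

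**LEMMA 3.2 (an odd function attached to a formulation).** *For every calm formulation of the function (3.2), there is a continuous odd function $\vartheta:\mathbb S^k\to\mathbb R$ such that $\vartheta(w)=0$ implies $v(w)\in\mathcal M$.*

*Proof. Step 1: linearization.* The function $F(x,y)-\psi(x)$ is Lipschitz near $\bar z$ and nonnegative at nearby feasible points. By (2.4), it is bounded below near $\bar z$ by $-\ell\,d(\Theta(x,y),D)$ for some $\ell>0$. Apply this at $\bar z+tz$, divide by $t$, and let $t\downarrow0$. The result is

$$\langle c,z\rangle\ge\psi(x)-\ell\,d(Bz,T)\quad\text{for all }z=(x,y).\tag{3.6}$$

*Step 2: a continuous map into the normal cone.* Define $\Phi$ factor by factor, with $s_+:=\max\{s,0\}$:

| factor of $T$ | factor of $N$ | component of $\Phi$ |
|---|---|---|
| $\mathbb R$ | $\{0\}$ | $s\mapsto0$ |
| $\mathbb R_-$ | $\mathbb R_+$ | $s\mapsto s_+$ |
| $\{0\}$ | $\mathbb R$ | $s\mapsto s$ |
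| $\mathcal C$ | $-\mathcal K$ | $(s,t)\mapsto(\min\{s,t_+\},\min\{t,0\})$ |

This map is continuous and piecewise linear, and

$$\Phi(\xi)\in N,\qquad\langle\Phi(\xi),\xi\rangle\ge d(\xi,T)^2\quad\text{for all }\xi.\tag{3.7}$$

Only the last row needs checking. If $t\ge0$, the value is $(\min\{s,t\},0)$, and

$$s\min\{s,t\}\ge\min\{s,t\}^2=d((s,t),\mathcal C)^2.$$

If $t<0$, the value is $(\min\{s,0\},t)\in\mathbb R^2_-$, and its scalar product with $(s,t)$ equals $d((s,t),\mathcal C)^2$.

The cone $\mathcal N:=\{B^\top\Phi(Bz)\mid z\in\mathbb R^{n+m}\}$ lies in $B^\top N$. It is closed, being a finite union of polyhedral cones. Hence the continuous even function

$$\Delta(w):=d\big((v(w),0)-c,\ \mathcal N\big)$$

can vanish only if $v(w)\in\mathcal M$.

*Step 3: fixed points.* Let $U:=\{w\in\mathbb S^k\mid\Delta(w)>0\}$. For $w\in U$ put

$$\rho(w):=\frac{\ell^2}{2\Delta(w)},\qquad V_w(z):=c-(v(w),0)+\rho(w)B^\top\Phi(Bz).$$

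Since $\mathcal N$ is a cone, $\|V_w(z)\|\ge\Delta(w)$ for all $z$. So $R_w(z):=-V_w(z)/\|V_w(z)\|$ is jointly continuous in $(w,z)$, and $R_{-w}=R_w$.

Let $z=(x,y)$ be a fixed point of $R_w$, with $x=(a,b,x')$, and put $s:=d(Bz,T)$. Then $\|z\|=1$. Using (3.6), (3.7) and (3.3), we get

$$\begin{aligned}-\Delta(w)\ge\langle V_w(z),z\rangle&\ge\psi(x)-\langle v(w),x\rangle-\ell s+\rho(w)s^2\\&\ge-2|\langle w,b\rangle|-\frac{\ell^2}{4\rho(w)}=-2|\langle w,b\rangle|-\frac{\Delta(w)}2.\end{aligned}$$

Thus every fixed point satisfies

$$|\langle w,b\rangle|\ge\Delta(w)/4.\tag{3.8}$$

*Step 4: the degree.* Let $O_w:=\{z\mid\|z\|<2,\ \langle w,b\rangle>0\}$. By (3.8), the Brouwer degree

$$\iota(w):=\deg(\mathrm{Id}-R_w,O_w,0)$$

is defined for $w\in U$. We use its homotopy invariance, additivity and excision properties [7, Chapter 1].

The homotopy $\mathrm{Id}-tR_w$, $0\le t\le1$, shows that the degree on the whole ball $\{\|z\|<2\}$ is one. Therefore

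$$\iota(w)+\iota(-w)=1.\tag{3.9}$$

Fix $w\in U$ and a path-connected neighborhood of it on which $\|w'-w\|<\Delta(w')/4$. By (3.8), the numbers $\langle w',b\rangle$ and $\langle w,b\rangle$ have the same nonzero sign at every fixed point of $R_{w'}$. Excision gives $\iota(w')=\deg(\mathrm{Id}-R_{w'},O_w,0)$. By homotopy invariance, this equals $\iota(w)$. So $\iota$ is locally constant.

Put $\vartheta(w):=(-1)^{\iota(w)}\Delta(w)$ on $U$ and $\vartheta(w):=0$ elsewhere. This function is odd by (3.9). It is continuous because $\iota$ is locally constant and $|\vartheta|=\Delta$. Its zeros are those of $\Delta$. $\square$

We can now prove the main result of this section.

**THEOREM 3.3 (common errors of $k$ formulations).** *Let $k\ge1$.*

(i) *For every $n\ge3k+2$ there are a piecewise linear $\psi:\mathbb R^n\to\mathbb R$ and $\delta>0$ with the following property. If $\mathcal M_1,\dots,\mathcal M_k$ are the M-type estimates of any $k$ calm formulations of $\psi$, then some unit vector $v$ satisfies*

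$$v\in\mathcal M_1\cap\dots\cap\mathcal M_k\qquad\text{and}\qquad d\big(v,\partial\psi(0)\big)\ge\delta.$$

(ii) *If $n\ge(k+1)(k+4)/2$, one can take $\psi$ to be 4-Lipschitz and $\delta=1/1300$.*

*Proof.* Take $\psi$ from (3.2), and let $\vartheta_1,\dots,\vartheta_k$ be the functions of Lemma 3.2. By the Borsuk–Ulam theorem, the continuous odd map $(\vartheta_1,\dots,\vartheta_k):\mathbb S^k\to\mathbb R^k$ has a zero $w$. The vector $v(w)$ lies in every $\mathcal M_j$, and (3.4) gives the distance bound with $\delta=\omega/20$.

It remains to choose $e$. We use two classical embeddings of projective space.

For (i), regard $w$ as a real polynomial of degree at most $k$, and let $e(w)$ be the normalized coefficient vector of its square. If $e(w)=e(w')$, the two polynomials are proportional, so $w'=\pm w$. Here $q=2k+1$ and $q+k+1=3k+2$.

For (ii), let $e(w):=ww^\top$ in the space of symmetric matrices with the Frobenius norm. Then $q+k+1=(k+1)(k+4)/2$ and $\langle e(w),e(w')\rangle=\langle w,w'\rangle^2$. The constraints defining $\omega$ say that $|\langle w,w'\rangle|\le127/128$. Hence $\omega\ge1-(127/128)^2>1/65$. $\square$

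By Proposition 2.3, these functions are two-level value functions of programs satisfying all hypotheses of [8, Theorem 5.2]. For $n\ge5$, recovering the subdifferential by intersecting M-type estimates thus requires at least $\lfloor(n+1)/3\rfloor$ calm formulations in the worst case.

### 3.3. Other types of multipliers

**REMARK 3.4 (other estimates in [8]).** The C-type estimate contains the M-type one. So do the unions over optimal solutions in [8, Theorem 3.2(ii)] and over lower-level multipliers in [8, Theorem 4.1]. Theorem 3.3 therefore applies to them.

The S-type sets and the set in [8, Theorem 5.9(i)] are convex, and any convex set containing $\partial\psi(0)$ contains *all* the vectors $v(w)$. Indeed, the support function of the compact set $\mathrm{co}\,\partial\psi(0)$ is Clarke's directional derivative, which majorizes $\psi$. By (3.3) with $b=0$, this set contains a point $(e(w),\xi,0)$. Since $\psi$ is even in $b$, it also contains $(e(w),-\xi,0)$, and hence $v(w)$.

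In part (ii) of the theorem, $\mathrm{co}\,\partial\psi(0)$ lies in a ball of radius 4. So a fixed fraction of the error made by convexifying the subdifferential survives all $k$ formulations.

**REMARK 3.5 (enhanced and directional multipliers).** The multipliers found in Lemma 3.2 have the form $\lambda=\Phi(Bz)$. The table shows that $\lambda_i\ne0$ implies $\Theta_i(\bar z)=0$ and $\lambda_i(Bz)_i>0$. Hence $\lambda_i\Theta_i(\bar z+tz)>0$ for small $t>0$. Theorem 3.3 thus remains true under the sequential sign condition of enhanced multipliers, with sequences taken in both $x$ and $y$; cf. [10].

Directional estimates [2, 4] replace $N$ by the limiting normal cone to $T$ at $B\hat z$, for critical directions $\hat z$. Let $x'$ in (3.2) be one-dimensional. Suppose that $\hat z$ has $x$-part $(0,0,1)$, with $B\hat z\in T$ and $\langle c,\hat z\rangle=0$. By (3.6), the affine MPCC with cost $\langle c,z\rangle$ and constraints $B(\hat z+z)\in T$ is a calm formulation of $\psi$. Its estimate (2.3) is the directional one, so Theorem 3.3 also holds for the estimates in such directions.

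## 4. Lower bounds for two-level value functions

We now work with a bilevel program and an optimal KKT pair satisfying (A). In this setting, a segment of $\mathcal M$ controls $\varphi_o$ in all directions, unless $\mathcal M$ becomes two-dimensional along its line.

### 4.1. Segments in M-type estimates

**LEMMA 4.1 (structure of the multiplier space).** *Under* (A) *the following hold.*

(i) *Distinct points $\lambda,\lambda'\in\Lambda_0$ satisfy $(\beta_i-\beta_i')(\zeta_i-\zeta_i')<0$ for some $i\in\theta$.*

(ii) *The affine space $\Lambda_0$ has dimension $|\theta|$. For each $\tau\in[0,1]^\theta$, exactly one of its points satisfies $\zeta_i=\tau_i(\beta_i+\zeta_i)$ for all $i\in\theta$.*

(iii) *The set $\{\lambda\in\Lambda_0\mid\beta_i\zeta_i\ge0\text{ for all }i\in\theta\}$ is compact.*

*Proof.* Suppose that $(\beta,\gamma)$ solves the homogeneous version of (2.6) and $\beta_i\zeta_i\ge0$ for all $i\in\theta$. Multiplication by $\gamma$ gives

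$$\gamma^\top\nabla_y\mathcal L\,\gamma+\sum_{i\in\theta}\beta_i\zeta_i=0.$$

By convexity, $\nabla_y\mathcal L$ is positive semidefinite. So all the products vanish, and (A) gives $(\beta,\gamma)=0$.

Applying this fact to $\lambda-\lambda'$ proves (i). Applying it to a normalized limit of an unbounded sequence proves (iii). Finally, the equations in (ii) force $\beta_i\zeta_i\ge0$. Together with (2.6) they form a square linear system with trivial kernel, which proves (ii). $\square$

**THEOREM 4.2 (an alternative for lines).** *Let* (A) *hold at an optimal KKT pair for $\bar x$. Suppose that $\mathcal M$ contains a nondegenerate segment of an affine line $L\subset\mathbb R^n$. Then at least one of the following holds:*

(a) *$\mathcal M$ contains a nondegenerate filled triangle with a side on $L$;*

(b) *for every $r\in\mathbb R^n$,*

$$\limsup_{t\downarrow0}\frac{\varphi_o(\bar x+tr)-\varphi_o(\bar x)}t\le\max_{v\in\mathcal M\cap L}\langle v,r\rangle.$$

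*Proof.* Assume that (a) fails.

For each $i\in\theta$ choose the quadrant $\mathbb R^2_+$ or one of the two coordinate axes. The associated *cell* is the set of $\lambda\in\Lambda_0$ whose pairs $(\beta_i,\zeta_i)$ lie in the chosen sets. An index is *free* if the quadrant was chosen for it. The cells are finitely many compact convex polyhedra with union $\Lambda$.

Call $Q$ an *$L$-cell* if $\pi(Q)$ contains two distinct points of $L$. Such cells exist, since $\mathcal M\cap L$ is infinite. As (a) fails, each of them satisfies $\pi(Q)\subset L$. Their union $\Lambda_L$ is therefore a nonempty compact set with $\pi(\Lambda_L)\subset\mathcal M\cap L$.

For $\lambda\in\Lambda$, split $\theta$ into $I^+(\lambda)$, $I^0(\lambda)$ and $I^-(\lambda)$ according to the sign of $\beta_i+\zeta_i$. The pair $(\beta_i,\zeta_i)$ is zero on $I^0(\lambda)$ and lies on an open negative half-axis on $I^-(\lambda)$. Put

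$$t_i(\lambda):=\begin{cases}\zeta_i/(\beta_i+\zeta_i)&\text{if }i\in I^+(\lambda),\\0&\text{otherwise.}\end{cases}$$

Each $t_i:\Lambda\to[0,1]$ is lower semicontinuous and vanishes exactly when $\zeta_i\le0$. Steps 1–3 show that all the $t_i$ vanish at some point of $\Lambda_L$.

*Step 1: every $\lambda\in\Lambda_L$ lies in an $L$-cell whose set of free indices is $I^+(\lambda)$.*

Among the $L$-cells containing $\lambda$, choose $Q$ with the fewest free indices, and let $J$ be their set. For $i\in J$, neither $\beta_i$ nor $\zeta_i$ vanishes identically on $Q$, since otherwise the quadrant could be replaced by an axis. By convexity, some $\lambda^+\in Q$ has $\beta_i,\zeta_i>0$ for all $i\in J$. Hence the affine hull of $Q$ is cut out in $\Lambda_0$ by the axis equations for $i\notin J$. Let $Z$ be its direction space.

Suppose that $j\in J\cap I^0(\lambda)$. Both $\beta_j$ and $\zeta_j$ increase along $\lambda^+-\lambda\in Z$. By Lemma 4.1(ii), some nonzero direction in $Z$ keeps $\zeta_i$ constant for all $i\in J\setminus\{j\}$, because only $|\theta|-1$ linear conditions are imposed in total. By Lemma 4.1(i), $\beta_j$ and $\zeta_j$ change with opposite signs along that direction. Thus $\beta_j$ and $\zeta_j$ are linearly independent forms on $Z$.

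Both forms are nonnegative on the tangent cone $\Gamma$ to $Q$ at $\lambda$, which spans $Z$. So $\Gamma$ is neither $Z$ nor a closed half of $Z$. A closed convex set that is neither an affine set nor a closed half of one is the convex hull of its relative boundary [14, Theorem 18.4]. Since $\pi$ is not constant on $Q$, there is a relative boundary point $h$ of $\Gamma$ with $\pi(\lambda+h)\ne\pi(\lambda)$. After scaling, $\lambda+h\in Q$.

Because $h$ is a relative boundary point, one of the functions $\beta_i,\zeta_i$ with $i\in J$ vanishes at both $\lambda$ and $\lambda+h$. Replace the $i$th quadrant by the corresponding axis. The new cell contains both points, so it is an $L$-cell with fewer free indices. This is a contradiction.

Hence $J\cap I^0(\lambda)=\emptyset$, and so $J\subset I^+(\lambda)$. Now make all indices of $I^+(\lambda)$ free. The resulting cell contains all points of $Q$ near $\lambda$, and is therefore an $L$-cell.

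*Step 2: local adjustment within $\Lambda_L$.*

For $\lambda\in\Lambda_L$ and $\tau\in[0,1]^{I^+(\lambda)}$, let $E(\lambda,\tau)$ be the set of points of $\Lambda_0$ such that

- $\zeta_i=\tau_i(\beta_i+\zeta_i)$ for $i\in I^+(\lambda)$;
- $(\beta_i,\zeta_i)\in\mathcal K$ for $i\in I^0(\lambda)$;
- $(\beta_i,\zeta_i)$ lies on the same coordinate axis as at $\lambda$ for $i\in I^-(\lambda)$.

The map $E(\lambda,\cdot)$ has closed graph and takes values in the compact set of Lemma 4.1(iii). At $\tau^0:=(t_i(\lambda))_{i\in I^+(\lambda)}$ its value is $\{\lambda\}$, by Lemma 4.1(i). So for $\tau$ close to $\tau^0$, the sum $\beta_i+\zeta_i$ keeps its strict sign on all of $E(\lambda,\tau)$ for every $i\notin I^0(\lambda)$. In particular, $E(\lambda,\tau)\subset\Lambda$.

We claim that for such $\tau$, the set $E(\lambda,\tau)\cap\Lambda_L$ contains a point with

$$t_i=\tau_i\quad(i\in I^+(\lambda)),\qquad t_i=0\quad(i\notin I^+(\lambda)).\tag{4.1}$$

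We first check that the set is nonempty. The $L$-cell from Step 1 prescribes an axis for each $i\notin I^+(\lambda)$. Lemma 4.1(ii) gives a point on these axes that satisfies the equations for $\tau$. This point belongs to $E(\lambda,\tau)$, and by the sign property it also belongs to the cell.

We now argue by induction on $|I^0(\lambda)|$. Let $\lambda'$ minimize $\sum_{i\in\theta}t_i$ over the compact set $E(\lambda,\tau)\cap\Lambda_L$. If $\lambda'$ violates (4.1), then $t_j(\lambda')>0$ for some $j\in I^0(\lambda)$. This is impossible when $I^0(\lambda)$ is empty.

Otherwise $I^0(\lambda')\subset I^0(\lambda)\setminus\{j\}$, so the claim holds at $\lambda'$. Apply it there, with the $j$th entry of $(t_i(\lambda'))_{i\in I^+(\lambda')}$ slightly decreased and the other entries unchanged. We obtain a point of $\Lambda_L$ with a smaller value of $\sum t_i$. It lies in $E(\lambda,\tau)$, because $I^\pm(\lambda)\subset I^\pm(\lambda')$ and $j\notin I^+(\lambda)$. This contradicts the choice of $\lambda'$ and proves the claim.

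*Step 3: prescribed signs.*

Minimize $\sum_{i\in\theta}t_i$ over $\Lambda_L$. If some $t_j$ were positive at a minimizer, Step 2 would allow us to decrease it without changing the others. Hence $\Lambda_L$ contains a point with $\zeta_i\le0$ for all $i\in\theta$.

The cells and the assertions of Lemma 4.1 are unchanged when the roles of $\beta_i$ and $\zeta_i$ are exchanged for any $i\in\theta$. Consequently, for every $I\subset\theta$ there is $\lambda\in\Lambda_L$ with

$$\beta_i\le0\quad(i\in I),\qquad\zeta_i\le0\quad(i\in\theta\setminus I).\tag{4.2}$$

*Step 4: the directional bound.*

Fix $r$, and let $t\downarrow0$ along a sequence realizing the upper limit in (b). By Theorem 2.1(ii), there are KKT pairs $(y_t,u_t)$ at $\bar x+tr$ within distance $O(t)$ of $(\bar y,\bar u)$. Along a subsequence, their difference quotients converge to some $(\dot y,\dot u)$. By convexity $y_t\in S(\bar x+tr)$, so the upper limit is at most $\langle\nabla F,(r,\dot y)\rangle$.

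Put $\dot g:=\nabla_xg\,r+\nabla_yg\,\dot y$. Passing to the limit in (2.5) gives

$$\nabla_x\mathcal L\,r+\nabla_y\mathcal L\,\dot y+\nabla_yg^\top\dot u=0,\qquad\dot u_\eta=0,\qquad\dot g_\nu=0,\qquad(\dot u_i,-\dot g_i)\in\mathcal C\ \ (i\in\theta).$$

Combining this with (2.6), we find for every $\lambda\in\Lambda_0$ that

$$\langle\pi(\lambda),r\rangle=\langle\nabla F,(r,\dot y)\rangle+\sum_{i\in\theta}(\beta_i\dot g_i-\zeta_i\dot u_i).$$

Take $\lambda\in\Lambda_L$ from (4.2) with $I:=\{i\in\theta\mid\dot g_i<0\}$. Every summand is then nonnegative, and $\pi(\lambda)\in\mathcal M\cap L$. This proves (b). $\square$

### 4.2. A gap in dimension

**THEOREM 4.3 (a subdifferential of area zero with estimates of positive area).** *The function $\psi_*$ in (1.3) has regular bilevel formulations, and*

$$\partial\psi_*(0)=\big([-1,2]\times\{0\}\big)\cup\big(\{0\}\times[-1,2]\big)\cup\big[(2,-1),(-1,2)\big].\tag{4.3}$$

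*In every regular bilevel formulation of $\psi_*$, the estimate $\mathcal M$ has nonempty interior in $\mathbb R^2$.*

*Proof.* Formulations exist by Proposition 2.3.

Put $a_0:=(0,0)$, $a_1:=(1,0)$, $a_2:=(0,1)$ and $s_i:=\langle a_i,x\rangle$. We compute the regular subdifferentials, with $\{i,j,l\}=\{0,1,2\}$.

- On the sector $s_i<s_j<s_l$, the gradient is $2a_j-a_i$.
- Near a point with $s_i=s_j<s_l$, we have $\psi_*=\max\{2s_j-s_i,\,2s_i-s_j\}$. The regular subdifferential is $[2a_j-a_i,\,2a_i-a_j]$.
- Near a point with $s_l<s_i=s_j$, we have $\psi_*=2\min\{s_i,s_j\}-s_l$. The regular subdifferential is empty.
- At the origin it is also empty. Indeed, the vectors $(1,0)$, $(0,1)$ and $(-1,-1)$ sum to zero, while the values of $\psi_*$ at them sum to $-1$.

This proves (4.3).

For any regular bilevel formulation, Theorem 2.1(iii) shows that $\mathcal M$ contains a nondegenerate segment of $L:=\mathbb R\times\{0\}$. For $r:=(0,-1)$ we have $\psi_*(r)=1$, whereas $\langle v,r\rangle=0$ on $L$. So alternative (b) of Theorem 4.2 fails, and $\mathcal M$ contains a nondegenerate triangle. $\square$

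**REMARK 4.4 (scope).** The proof of Theorem 4.3 uses (A), and we have not established it under calmness alone. It also gives no lower bound on the area of $\mathcal M$ that is uniform over formulations. Theorem 3.3 needs only calmness and gives a uniform error, but we do not claim that its dimensions or constants are optimal.

## 5. Applications to stationarity in the original optimistic model

Let $X=\mathbb R^n$. Given a bilevel program and $v\in\mathbb R^n$, let $(\mathrm P_o^v)$ be the program with leader's cost $F(x,y)-\langle v,x\rangle$. This change affects neither the solution maps nor the qualification conditions. The new two-level value function is $\varphi_o^v=\varphi_o-\langle v,\cdot\rangle$.

At an optimal KKT pair, the M-stationarity conditions of [8, Definition 6.1] for $(\mathrm P_o^v)$ state exactly that $v\in\mathcal M$. A point is *weakly M-stationary* if they hold for some optimal KKT pair.

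**COROLLARY 5.1 (spurious M-stationary points).**

(i) *Let $\psi$ and $\delta$ be as in Theorem 3.3. Consider any $k$ bilevel programs as in Section 2 with $\varphi_o=\psi$, each having an optimal KKT pair at the origin where (2.5) is calm. Then there is a unit vector $v$ such that the origin is weakly M-stationary for all $k$ programs $(\mathrm P_o^v)$, although*

$$d\big(0,\partial\varphi_o^v(x)\big)\ge\delta\quad\text{for all }x\in\mathbb R^n.$$

(ii) *Consider any regular bilevel formulation of $\psi_*$. There is a nonempty open set of $v\in\mathbb R^2$ for which the origin is weakly M-stationary for $(\mathrm P_o^v)$, although $0\notin\partial\varphi_o^v(x)$ for all $x$ near the origin.*

*Proof.* For (i), the KKT forms are calm formulations of $\psi$, so Theorem 3.3 and (2.1) apply. For (ii), take $v\in\mathrm{int}\,\mathcal M\setminus\partial\psi_*(0)$. This set is open and nonempty by Theorem 4.3, and (2.1) gives the last assertion. $\square$

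In part (ii), the inclusion $0\in\partial\varphi_o^v(0)$ holds only for a null set of vectors $v$. The M-stationarity conditions derived from it hold for a set of positive measure, whichever regular bilevel formulation is used.
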